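# Luck and the Attainable Distributions of Centrality on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which distributions of centrality can arise among $n$ agents whose links form independently, each with probability at most $3/4$. We assume no symmetry among agents, no low rank and no spectral gap. There are three results. (1) Suppose the network has large enough eigenvalues in the sense of Dasaratha (2020), and each ball of radius $r$ in the graph of possible links contains $o(r^4/\log^9 n)$ expected links. Then, whatever the link probabilities, with high probability one ball holds essentially all eigenvector centrality. (2) For vanishing discount factors $\phi\ge 1/n$, and for profiles giving potential neighbors comparable values, we characterize the deterministic limits of Katz-Bonacich centrality. They are the centralities of weighted networks with a diverging stability margin. The necessary and sufficient conditions differ by a factor of $\log^{3/2}n$. (3) Take a weighted network whose common degree grows faster than $\log n$. Up to logarithmic factors, comparable link probabilities can equalize eigenvector centrality exactly when every minority's rate of outside contact exceeds the inverse square root of its number of links.

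## 1 Introduction

When peer effects are linear, the distribution of outcomes in a population is a distribution of network centralities (Ballester, Calvó-Armengol and Zenou, 2006). Policy rarely controls individual links. A school can arrange classes and a government can build roads, but these choices only determine the odds that two people connect. It is therefore important to know which distributions of centrality can be produced by choosing those odds.

Dasaratha (2020) shows that centralities on a large random network are often close to those of the matrix of link probabilities, and uses this to show that segregation raises inequality. His results require a spectral gap for eigenvector centrality, and peer effects bounded away from their critical level for Katz-Bonacich centrality. This leaves out strong segregation, local interaction over a large area, and large social multipliers.

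As an example, place identical villages on a large planar torus, and let agents link only within their own and adjacent villages. The matrix of link probabilities predicts perfect equality. We show that the realized network gives nearly all eigenvector centrality to one small district. Moreover, no adjustment of the link probabilities by bounded factors prevents this.

Our first theorem gives the general principle. Under the density condition of Dasaratha (2020), if the expected number of links within $r$ steps of each agent is somewhat less than $r^4$, then a single ball of radius $r$ takes essentially all eigenvector centrality. The link probabilities are otherwise arbitrary and may be tuned to create ties between regions. The theorem also caps how far peer effects can raise outcomes outside that ball.

Our second theorem describes what can be achieved. To each weighted network we attach a stability margin, which compares its distance from explosive peer effects with the noise in link formation. Consider profiles in which potential neighbors have comparable centralities, and discount factors that vanish but are at least $1/n$. If the margin grows faster than $\log^{3/2}n$, then link probabilities close to the weights reproduce every agent's Katz-Bonacich centrality with vanishing relative error. Conversely, every deterministic limit comes from a weighted network whose margin diverges.

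Our third theorem applies these ideas to homophily. Among agents with equal expected degrees, a group with $M$ links must direct a share of roughly $M^{-1/2}$ of them outward for equal centrality to be possible. If all groups are this open, up to logarithmic factors, equality can be achieved. On a lattice of villages of side $L$, with degrees above a power of $\log n$, the results meet. With fewer than about $L^4$ links the Gini coefficient must tend to one, and with more it can be made to tend to zero.

The perturbation $A-\bar A$ can be polynomially larger than the spectral gap in these settings, so the proofs do not compare $A$ with $\bar A$ by perturbation theory. The negative results rest on an isolation lemma for leading eigenvalues. The positive results combine a concentration argument with a fixed point theorem that selects the link probabilities.

Sections 2 and 3 give the model and the centrality measures. Section 4 states the first two theorems. Section 5 treats homophily and Section 6 treats spatial networks. Section 7 concludes, and the proofs are in the Appendix.

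### 1.1 Related Literature

Dasaratha (2020), Avella-Medina et al. (2020) and Parise and Ozdaglar (2023) prove laws of large numbers for centralities and equilibria under a spectral gap or a uniform contraction condition. Cai (2022) studies sparsity thresholds for a fixed graphon, and Abbe et al. (2020) give entrywise eigenvector bounds under gap conditions. Zhong (2017) allows gaps below the norm of the noise, assuming that the noise has independent entries in the eigenbasis of the mean. Our Theorem 2 gives nearly matching necessary and sufficient conditions for each given weighted network. Its range includes cases where replacing $A$ by $\bar A$ gives the wrong answer.

Eigenvector centrality is known to concentrate near hubs (Martin, Zhang and Newman, 2014; Hiesmayr and McKenzie, 2023) and on one side of a small cut (Sharkey, 2019). Example 1 of Dasaratha (2020) has two groups that are disconnected with high probability. Our Theorem 1 applies to connected networks in which all realized degrees are nearly equal. Nicosia et al. (2012) and Cipolla, Durastante and Meini (2024) enforce target centralities by choosing deterministic link weights. We show how much of this control survives when links are random.

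The exponent four is familiar in physics, and the heuristic behind it is due to Imry and Ma (1975). Localization of extreme eigenfunctions is known for various stationary random potentials (Biskup and König, 2016; Dumaz and Labbé, 2020). Hurtado (2024, 2026) proves localization near the spectral edge for non-stationary site potentials on $\mathbb Z^2$ and $\mathbb Z^3$. Theorem 1 instead concerns finite graphs with arbitrary link probabilities, uses a growth condition at one scale, and produces a single center. The fixed effects in Theorem 2 play the role of the renormalization constants in that literature. See Gabriel and Rosati (2026) for a perturbative treatment of dimension four. Technical ideas that we borrow are credited in the Appendix.

## 2 Model

### 2.1 Notation

The agents are $1,\dots,n$. A weighted network is a symmetric nonnegative matrix with zero diagonal. For such a matrix $X$, we write $\lambda(X)$ for its largest eigenvalue and $X_U$ for its restriction to a set of agents $U$. The vector of ones is $\mathbf 1$ and the $i$th coordinate vector is $\mathbf 1_i$. Products, ratios and powers of vectors are entrywise, as are the relations $\le$ and $\ge$. The symbol $\preceq$ compares quadratic forms.

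### 2.2 Random Networks

The matrix of link probabilities $\bar A$ is a weighted network with **entries at most $3/4$**. Zero entries are allowed. The upper bound ensures that links really are random. Each link $ij$ forms independently with probability $\bar A_{ij}$, and $A$ is the resulting adjacency matrix.

All objects depend on $n$, and limits are taken as $n\to\infty$. Let $\bar\lambda=\lambda(\bar A)$ and let $\Delta$ be the largest expected degree. We will use the following condition from Dasaratha (2020).

**Definition 1.** A sequence of random networks has **large enough eigenvalues** if
$$\xi:=\sqrt{\Delta\log n}\,/\,\bar\lambda\to0 .$$

This holds, for instance, when expected degrees are comparable and grow faster than $\log n$.

## 3 Centrality Measures

The **Katz-Bonacich centralities** of $X$ with discount factor $\phi>0$ are
$$c(X,\phi)=\sum_{\ell\ge0}\phi^\ell X^\ell\mathbf 1 .$$
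They are all finite exactly when $\phi\lambda(X)<1$. They then solve $c=\mathbf 1+\phi Xc$, and are the equilibrium efforts in the game with payoffs $a_i-\frac12a_i^2+\phi\sum_jX_{ij}a_ia_j$.

The **eigenvector centralities** $v(X)$ are the entries of a nonnegative eigenvector for $\lambda(X)$ with $\|v(X)\|_2=1$. If there are several such vectors, any selection may be used.

The Gini coefficient of a nonnegative vector $x$ is $\sum_{i,j}|x_i-x_j|/(2n\sum_ix_i)$. It tends to one if $o(n)$ agents hold a share $1-o(1)$ of the total. It tends to zero if $\max_ix_i/\min_ix_i\to1$.

## 4 Centrality on Random Networks

### 4.1 A Fourth-Power Law

Fix a distance on the agents such that $\operatorname{dist}(i,j)\le1$ whenever $\bar A_{ij}>0$. Distinct agents may be at distance zero or infinity. One choice that is always available is the number of steps in the graph of possible links. Let $N_r(i)$ be the closed ball of radius $r$ around $i$, and let $M(r)$ be the largest expected number of links inside such a ball.

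**Theorem 1.** *Suppose a sequence of random networks has large enough eigenvalues, and $r=r(n)\ge1$ satisfies*
$$\frac{M(r)\log^9n}{r^4}\to0 .$$
*With probability tending to one, there is a ball $W$ of radius $r$ such that:*

*(i) $v_i(A)\le n^{-10}$ for every $i\notin W$;*

*(ii) for every $\phi\in(0,1/\lambda(A))$,*
$$\sum_{i\notin W}c_i(A,\phi)\le r^2n+n^{-10}\sum_{i=1}^nc_i(A,\phi).$$

Since $\sum_iv_i(A)\ge1$, the agents outside $W$ together hold a share of at most $n^{-9}$ of eigenvector centrality. If balls of radius $r$ contain $o(n)$ agents, the Gini coefficient tends to one. Part (ii) says that once stronger peer effects push average effort well above $r^2$, essentially all of the excess belongs to $W$.

For intuition, a region with $M$ links has a leading eigenvalue that fluctuates by a proportion of at least about $M^{-1/2}$. Confining walks to a ball of radius $r$ lowers their growth rate by a proportion of about $r^{-2}$. When $M\ll r^4$, staying in the luckiest ball is worth the cost.

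The main difficulty is that there are many regions with arbitrary and different distributions, so the best two might be nearly tied. Lemma 2 rules this out with a bound that does not grow with the number of regions.

### 4.2 Attainable Distributions

A **benchmark** is a weighted network $B$ together with a discount factor $\phi<1/\lambda(B)$. We ask when a random network can reproduce $c(B,\phi)$.

**Definition 2.** The **margin** of a benchmark is
$$\sigma(B,\phi)=\min_{f\ne0}\frac{\langle f,(I-\phi B)f\rangle}{\sqrt\phi\,\|f\|_4^2}.$$

By the Cauchy-Schwarz inequality, $\sqrt\phi\,\sigma$ is the Euclidean size of the smallest change in the diagonal of $I-\phi B$ that destroys positive definiteness. When degrees are of order $1/\phi$, their relative fluctuations are of order $\sqrt\phi$. So the margin measures the distance to instability in standard deviations.

If all degrees in $B$ are at most $1/\phi$, the margin is within a factor of $64$ of
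$$\min_{U\ne\emptyset}\,(1-\phi\lambda(B_U))\sqrt{|U|/\phi}$$
(Lemma 4). Large groups can therefore be closer to instability than small ones.

**Definition 3.** A positive vector $w$ is **$K$-smooth** for $B$ if $w_i\le Kw_j$ whenever $B_{ij}>0$.

This restricts only potential neighbors, so $\max_iw_i/\min_iw_i$ may be unbounded. Given agent fixed effects $u\in\mathbb R^n$, write $B^u_{ij}=B_{ij}e^{u_i+u_j}$.

**Theorem 2.** *Fix $K\ge1$, and suppose $\phi\ge1/n$ and $\phi\to0$.*

*(i) Let $(B,\phi)$ be a benchmark with entries at most $1/2$ such that $w=c(B,\phi)$ is $K$-smooth for $B$. Suppose its margin satisfies $\sigma/\log^{3/2}n\to\infty$. Then for large $n$ there are fixed effects with $\|u\|_\infty\le C\log^{3/2}n/\sigma$ such that the network $A$ drawn from $\bar A=B^u$ satisfies*
$$\max_i\left|\frac{c_i(A,\phi)}{w_i}-1\right|\le\frac{C\log^{3/2}n}{\sigma}$$
*with probability at least $1-n^{-8}$. The constant $C$ depends only on $K$.*

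*(ii) Let $\bar A$ be any link probabilities. Suppose $\max_i|c_i(A,\phi)/w_i-1|\to0$ in probability, where $w$ is deterministic and $K$-smooth for $\bar A$. Then there is a benchmark $B=\bar A^u$ with $\|u\|_\infty\to0$ and $\max_i|c_i(B,\phi)/w_i-1|\to0$, and its margin tends to infinity. The same is true of the margin of every benchmark $(B,\phi)$ whose entries and centralities are within constant factors of $\bar A$ and $w$.*

Within the class of smooth profiles, the theorem determines which deterministic calculations correspond to some random network, up to the factor $\log^{3/2}n$. If a benchmark has a bounded margin, no comparable link probabilities reproduce its centralities. The theorem allows $\phi\lambda(B)\to1$ at a polynomial rate. The fixed effects cannot be dropped in that range.

**Example 1.** Let all off-diagonal entries of $B$ be equal, with degree $D=\sqrt n$. Let $\phi=(1-\frac1{10D})/D$, so every benchmark centrality is $10D$. Splitting $f$ into its mean and a remainder gives $\sigma\ge\sqrt D/20$, so part (i) applies. But a network drawn from $B$ itself, with degrees $d_i$, has
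$$\lambda(A)^2\ge\frac1n\sum_id_i^2=D^2+(1+o(1))D$$
with high probability. Then $\phi\lambda(A)>1$, and some centralities are infinite.

The proof of part (i) shows that when realized centralities are roughly on target, the realized network inherits the margin of the benchmark. The margin then forces centralities to concentrate. We raise link probabilities continuously from zero, choosing fixed effects along the way to offset the bias. For part (ii), a bounded margin yields a statistically undetectable increase in link probabilities that changes centralities by a non-vanishing proportion.

## 5 Homophily and Inequality

We now ask how much segregation is compatible with equality. Let $B$ have entries at most $1/2$ and all row sums equal to $D$, where $D/\log n\to\infty$. All agents have the same eigenvector centrality in $B$. Links may be of any range.

Fix $K\ge2$, and call link probabilities **admissible** if $\bar A\le KB$ and $\bar\lambda\ge D/K$. A planner may thus raise any probability by a bounded factor or lower it to zero, provided the leading eigenvalue keeps its order.

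**Definition 4.** The **openness** of a group $U$ is $\gamma(U)=1-\lambda(B_U)/D$. The **integration index** is
$$\iota(B)=\min_{0<|U|\le n/2}\gamma(U)\sqrt{D|U|}.$$

If all members of $U$ direct the same share of their expected links outside the group, $\gamma(U)$ is that share.

**Theorem 3.** *(i) If $\iota(B)\ge\log^5n$, there are fixed effects with $\|u\|_\infty\to0$ such that, under $\bar A=B^u$,*
$$\max_iv_i(A)\big/\min_iv_i(A)\to1\quad\text{in probability.}$$

*(ii) If $\iota(B)\sqrt{\log n}\to0$, this ratio tends to infinity in probability under every admissible choice of link probabilities.*

**Example 2.** Take two or more groups of equal size $k$. Each agent spreads a share $\pi\le1/2$ of her expected links evenly over all other agents, and the rest evenly within her group. Sets of at most $k/2$ agents have openness at least $1/2$, and sets of at most $n/2$ agents have openness at least $\pi/2$. A whole group has openness at most $\pi$. So $\iota(B)$ has order $\min\{\sqrt D,\pi\sqrt{Dk}\}$.

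When $D\ge\log^{11}n$, the threshold for equality is therefore $\pi\approx(Dk)^{-1/2}$, up to logarithmic factors. Below it the groups can be joined by many links, and yet the ratio of centralities diverges.

## 6 Spatial Models

Theorem 1 covers arbitrary arrangements of agents in dimension at most three.

**Corollary 1.** *Place agents in $\mathbb R^d$, $d\le3$, with at most $k$ in any unit ball. Suppose links are possible only within distance one, and the sequence has large enough eigenvalues. With probability tending to one, some set of*
$$O\big(k\,(k\Delta\log^{10}n)^{d/(4-d)}\big)$$
*agents holds a share of at least $1-n^{-9}$ of eigenvector centrality.*

If $k$ is polylogarithmic in $n$, so is the size of this set. The next result shows that the exponents in Theorem 1 cannot be improved.

Fix any $d\ge1$ and place a village of $k$ agents at each point of the torus $(\mathbb Z/L\mathbb Z)^d$, where $L\ge3$ and $n=kL^d$. Let $B_{ij}=p\le1/2$ for distinct agents in the same or adjacent villages, and $B_{ij}=0$ otherwise. Suppose the degree $D$ is at least $\log^{11}n$.

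**Corollary 2.** *(i) If $nD\le L^4/\log^{10}n$, the Gini coefficient of $v(A)$ tends to one in probability under all admissible link probabilities.*

*(ii) If $nD\ge L^4\log^{11}n$, it tends to zero in probability under some admissible link probabilities. This case always applies when $d\ge4$.*

*(iii) If $d=2$ and $L^2\ge kD$, there are admissible link probabilities and a discount factor under which, with probability tending to one, every Katz-Bonacich centrality is $(1+o(1))kD/\log^4n$.*

In the plane with $p$ fixed, the transition occurs at degrees $n^{1/3}$, up to logarithmic factors. Also in the plane, Theorem 1 applies with $r^2=kD\log^{10}n$. So part (iii) matches the cap in Theorem 1(ii) up to logarithmic factors.

## 7 Conclusion

Randomness in link formation restricts the distributions of centrality that a population can have. Under the conditions above, the restriction compares each group's openness, or its distance from instability, with the inverse square root of its number of links. Two implications follow.

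- In large spatial networks with local links, eigenvector centrality computed from link probabilities can be far from realized centrality, even when the probabilities are known exactly.
- Below the thresholds, equality requires new kinds of connections or much larger increases in existing ones. Adjusting probabilities by bounded factors is not enough.

We have not closed the logarithmic gaps, and our fixed effects come from an existence argument. We also leave open how many long-range links Theorem 1 can tolerate. Theorem 3(ii) allows such links but has a weaker conclusion.

## Appendix: Proofs

Throughout, $n$ is large, and $C$ denotes a constant depending at most on $K$ and $d$ that may change between lines. Besides the Bernstein and Efron-Stein inequalities, we use four known results.

**(T1)** (Tropp, 2012, Theorem 1.4.) $P(\|A-\bar A\|\ge x)\le2n\exp(-x^2/(2\Delta+2x/3))$, where $\|\cdot\|$ is the operator norm.

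**(T2)** (Tropp, 2012, Theorem 1.1.) Let $Q$ be a sum of independent nonnegative quadratic forms on $\mathbb R^n$. If $EQ$ is positive definite and each summand is $\preceq R\cdot EQ$, then $Q\succeq\frac12EQ$ with probability at least $1-ne^{-1/(8R)}$.

**(T3)** (Talagrand, 1995, Theorem 4.1.1.) Let $\mathcal S,\mathcal T$ be sets of networks. Suppose that each $A\in\mathcal T$ has weights $\alpha_{ij}\ge0$ with $\sum_{i<j}\alpha_{ij}^2\le a^2$, such that for every $A'\in\mathcal S$ the pairs on which $A$ and $A'$ differ have total weight at least $\epsilon$. Then $P(\mathcal S)P(\mathcal T)\le e^{-\epsilon^2/(4a^2)}$.

**(T4)** (Browder, 1960.) If $\Omega\subset\mathbb R^n$ is a closed cube and $\Psi:[0,1]\times\Omega\to\Omega$ is continuous, then $\{(t,u):\Psi(t,u)=u\}$ has a connected subset meeting both $\{0\}\times\Omega$ and $\{1\}\times\Omega$.

We also use the ground state identity, which follows by expanding the squares. If $X$ is a weighted network and $b=(I-\phi X)y$, then for every vector $h$,
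$$\langle yh,(I-\phi X)yh\rangle=\sum_ib_iy_ih_i^2+\phi\sum_{i<j}X_{ij}y_iy_j(h_i-h_j)^2.\tag{1}$$

### A.1 Proof of Theorem 1

Since $\bar\lambda\le\Delta$, large enough eigenvalues imply that $\Delta/\log n$ and $\bar\lambda/\log n$ diverge. By (T1),
$$P\big(\|A-\bar A\|>\bar\lambda/16\big)\le n^{-10}.\tag{2}$$

The first lemma uses a standard resolvent representation. See Boldi et al. (2026) for related monotonicity results.

**Lemma 1.** *Suppose $A'$ is obtained from $A$ by adding links at agent $o$, and $\lambda(A')>\lambda(A)$. Then $v_o(A')^2\ge v_o(A)^2/2$.*

*Proof.* Write $A'=A+\mathbf 1_ob^{T}+b\mathbf 1_o^{T}$ with $b\ge0$. Put $v'=v(A')$, $x=v'_o$, $\beta=\langle b,v'\rangle$ and $\delta=\lambda(A')-\lambda(A)$. Then
$$(\lambda(A')I-A)v'=\beta\mathbf 1_o+xb.$$
Taking the inner product with $v'$ gives $\delta\le2x\beta$. The matrix $R=(\lambda(A')I-A)^{-1}$ is positive definite and entrywise nonnegative, and $R_{oo}\ge v_o(A)^2/\delta$. Applying $R$ gives $x\ge\beta v_o(A)^2/\delta$. Multiply by $x$. ∎

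The next lemma is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the estimate of Wegner (1981). The factor $P(X>\theta)$ will let us sum over any number of regions.

**Lemma 2.** *Assume large enough eigenvalues. Let $U$ contain at most $M$ expected links, where $M\ge\log n$, and put $X=\lambda(A_U)$. For all $\theta\ge\bar\lambda/2$ and $0<\epsilon\le1$,*
$$P\big(\theta\le X\le(1+\epsilon)\theta\big)\le C\big(\epsilon\sqrt{M\log n}+\xi\big)P(X>\theta)+n^{-5}.$$

*Proof.* Restrict all matrices and pairs to $U$, keeping the global values of $\bar\lambda$ and $\Delta$. Let $A+ij$ be $A$ with the link $ij$ made present. For any function $g$ and any set $F$ of pairs, conditioning on all links but one gives the Margulis-Russo formula
$$\sum_{ij\in F}\bar A_{ij}\,E[g(A+ij)-g(A)]=E[g(A)S_F],\qquad S_F=\sum_{ij\in F}(A_{ij}-\bar A_{ij}).\tag{3}$$
Write $S$ for this sum over all pairs and $S_o$ for the sum over pairs containing $o$. By Bernstein's inequality, except with probability $n^{-10}$, we have $|S|\le C\sqrt{M\log n}$ and $\max_o|S_o|\le C\sqrt{\Delta\log n}$. These sums never exceed $n^2$ in absolute value.

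Let $\theta'=(1+\epsilon)\theta$, and let $\mathcal E$ be the event that $\theta\le X\le\theta'$ and $\|A_U-\bar A_U\|\le\bar\lambda/16$. Put $v=v(A_U)$ and $y_{ij}=2v_iv_j(1-A_{ij})$. The Rayleigh principle gives $X(A+ij)\ge X(A)+y_{ij}$. Because link probabilities are at most $3/4$, on $\mathcal E$ we have
$$\sum_{i<j}\bar A_{ij}y_{ij}\ge\langle v,\bar Av\rangle-\tfrac34X\ge\tfrac14X-\tfrac1{16}\bar\lambda\ge\theta/8.\tag{4}$$
Call a pair *light* if $y_{ij}\le\epsilon\theta$ and *heavy* otherwise.

*Light pairs.* The function $g=\min\{(X-\theta)_+,2\epsilon\theta\}$ is increasing. On $\mathcal E$, adding a light pair raises it by at least $y_{ij}$. So (3) gives
$$E\Big[1_{\mathcal E}\sum_{\text{light}}\bar A_{ij}y_{ij}\Big]\le2\epsilon\theta\big(C\sqrt{M\log n}\,P(X>\theta)+n^{-8}\big).$$

*Heavy pairs.* Set $g_o(A)=0$ if $X(A)\le\theta'$. Otherwise, let $g_o(A)$ be the maximum of $v_o(A^-)^2$ over networks $A^-$ with $X(A^-)\le\theta'$ that are obtained from $A$ by deleting links at $o$. The maximum of the empty set is zero. Each $g_o$ is increasing in the links at $o$. By Lemma 1, $\sum_og_o\le2\cdot1_{\{X>\theta\}}$.

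On $\mathcal E$, adding a heavy pair $ij$ takes $X$ above $\theta'$. It therefore raises $g_i+g_j$ by at least $v_i^2+v_j^2\ge y_{ij}$. Apply (3) to $g_o$ and the pairs containing $o$, and sum over $o$:
$$E\Big[1_{\mathcal E}\sum_{\text{heavy}}\bar A_{ij}y_{ij}\Big]\le\sum_oE[g_oS_o]\le2\big(C\sqrt{\Delta\log n}\,P(X>\theta)+n^{-8}\big).$$

By (4), the two bounds add up to at least $\theta P(\mathcal E)/8$. Divide by $\theta/8\ge\bar\lambda/16$ and use (2). ∎

*Proof of Theorem 1.* We show that all balls with a nearly maximal eigenvalue are close together, and that centrality is negligible elsewhere.

Let $M=M(r)$. Since $M\ge\Delta\ge\log n$, we have $r/\log^{5/2}n\to\infty$. Put
$$t=\Big\lfloor\frac r{64\log n}\Big\rfloor,\qquad\eta=\Big(\frac{24\log n}t\Big)^2,\qquad\mu=\frac{\lambda(A)}{1+\eta}.$$
Then $\eta\le C\log^4n/r^2$, so $\eta\sqrt{M\log n}\to0$. Call $x$ a *contender* if $\lambda(A_{N_t(x)})\ge\mu$.

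*Step 1: ties are unlikely.* Fix a partition of the agents into cells $U_a$, each with at most $M$ expected links. The variables $X_a=\lambda(A_{U_a})$ are independent. Let $\theta_a=\max_{b\ne a}X_b$.

Suppose two cells have $X_a\ge\mu$. Outside the event in (2) we have $\mu\ge\bar\lambda/2$, so a cell with the largest eigenvalue satisfies
$$\bar\lambda/2\le\theta_a\le X_a\le(1+\eta)\theta_a .$$
Apply Lemma 2 conditionally on $\theta_a$, and sum over $a$. The events $\{X_a>\theta_a\}$ are disjoint. So the probability that two cells have $X_a\ge\mu$ is at most
$$\delta_n=C\big(\eta\sqrt{M\log n}+\xi\big)+2n^{-4}\to0.$$

*Step 2: contenders are close together.* We use the random partition of Calinescu, Karloff and Rabani (2005). Independently of $A$, choose $\rho$ uniformly in $[r/4,r/2]$ and order the agents uniformly at random. Assign each agent to the first agent in this order within distance $\rho$ of her. Each resulting cell lies in a ball of radius $r/2$.

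Fix $x$, and list the agents as $z_1,z_2,\dots$ by increasing distance from $x$. Let $z_j$ be the first agent in the random order within distance $\rho+t$ of $x$. If $\operatorname{dist}(x,z_j)\le\rho-t$, then all of $N_t(x)$ is assigned to $z_j$. So $N_t(x)$ is split only if, for some $j$, $|\operatorname{dist}(x,z_j)-\rho|\le t$ and $z_j$ precedes $z_1,\dots,z_{j-1}$. This has probability at most $\sum_{j\le n}8t/(rj)\le1/4$.

Suppose $A$ has two contenders at distance greater than $r$. With conditional probability at least $1/2$, neither of their balls of radius $t$ is split. They then lie in distinct cells, both with $X_a\ge\mu$. By Step 1, two such contenders exist with probability at most $2\delta_n$.

*Step 3: other agents have negligible centrality.* We use Chebyshev polynomials $T_t$, as in Chung, Faber and Manteuffel (1994). They satisfy $|T_t|\le1$ on $[-1,1]$, and for $y\ge1+\eta/2$,
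$$T_t(y)\ge\tfrac12(1+\sqrt\eta)^t\ge\tfrac12n^{12}.$$
Let $\Pi$ be the projection on the eigenvectors of $A$ with eigenvalues at least $(1+\eta/2)\mu$.

Walks of length at most $t$ from $x$ stay in $N_t(x)$. Hence $T_t(A/\mu)\mathbf 1_x=T_t(A_{N_t(x)}/\mu)\mathbf 1_x$. If $x$ is not a contender, this vector has norm at most one, so
$$\|\Pi\mathbf 1_x\|_2\le2n^{-12}.$$
Since $v(A)$ is a unit vector in the range of $\Pi$, we get $v_x(A)\le2n^{-12}$. In particular a contender exists. Let $W$ be the ball of radius $r$ around one. With probability tending to one, $W$ contains all contenders, which proves (i).

For (ii), let $c=c(A,\phi)$. Every eigenvalue $\nu<(1+\eta/2)\mu$ of $A$ has $1-\phi\nu\ge\eta/4$, so $\|(I-\Pi)c\|_2\le4\sqrt n/\eta$. Therefore
$$\sum_{i\notin W}c_i\le\sqrt n\,\|(I-\Pi)c\|_2+2n^{-11}\|c\|_2\le4n/\eta+n^{-10}\|c\|_1 .$$
Finally, $4/\eta\le r^2$. ∎

### A.2 Proof of Theorem 2(i)

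Let $s=\sqrt\phi\,\sigma$. Taking $f=\mathbf 1_i$ in Definition 2 gives $s\le1$. Hence $\sqrt\phi\le1/\sigma$ and $\sigma\le\sqrt n$. Also $s\ge n^{-1/2}$. Since
$$\|w\|_1=\langle w,(I-\phi B)w\rangle\ge s\|w\|_4^2\ge sn^{-3/2}\|w\|_1^2,$$
we have $\|w\|_1\le n^2$.

For $t\in[0,1]$ and $u\in\Omega=[-\frac1{10},\frac1{10}]^n$, draw $A$ from $tB^u$, whose entries are below $3/4$. Put $b=(1-t)w+t\mathbf 1$. Then $\mathbf 1\le b\le w$ and $(I-t\phi B)w=b$. Since $I-t\phi B=(1-t)I+t(I-\phi B)$ and $s\le1$,
$$\langle f,(I-t\phi B)f\rangle\ge s\|f\|_4^2\quad\text{for all }f.\tag{5}$$

In this subsection, let
$$c=c(A)=\sum_\ell\phi^\ell A^\ell b,\qquad z_i=\log(c_i/w_i)\in(-\infty,\infty].$$
At $t=1$ we have $c=c(A,\phi)$. Let $m_i(t,u)$ be the expectation of $z_i$ truncated to $[-1,1]$, and let
$$q(t,u)=E\min\{1,\|z\|_\infty\}.$$
For fixed $A$, each $c_i$ is either affine in $t$ or infinite for all $t$. So $m$ and $q$ are continuous.

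**Lemma 3.** *Let $\epsilon=C_0\log^{3/2}n/\sigma$, where $C_0$ is a large enough constant depending on $K$. Suppose $q(t,u)\le1/20$. With probability at least $1-n^{-8}$, we have $\phi\lambda(A)<1$ and, writing $G=(I-\phi A)^{-1}$:*

*(a) $\langle ch,(I-\phi A)ch\rangle\ge\frac1{20}\langle wh,(I-t\phi B)wh\rangle$ for all $h$;*

*(b) $\big(\sum_iG_{xi}^2c_i^2\big)^{1/2}\le Cc_x\log n/s$ for all $x$;*

*(c) $\|z-m\|_\infty\le5\epsilon$.*

*Proof.* *Step 1: the realized network inherits the margin.* Define
$$Q(h)=\sum_ib_iw_ih_i^2+\phi\sum_{i<j}A_{ij}w_iw_j(h_i-h_j)^2.$$
By (1) and (5),
$$EQ(h)\ge\tfrac45\langle wh,(I-t\phi B)wh\rangle\ge\tfrac45s\|wh\|_4^2.$$
By smoothness, each random summand of $Q(h)$ is at most $4K\phi\|wh\|_4^2\le5K\sigma^{-2}EQ(h)$. The deterministic sum can be split into pieces obeying the same bound. By (T2), the event $\mathcal R=\{Q\succeq\frac12EQ\}$ has probability at least $1-n^{-11}$.

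Let $\mathcal G=\mathcal R\cap\{\|z\|_\infty\le1\}$, so $P(\mathcal G)\ge0.9$. On $\mathcal G$ the vector $c$ is finite, so $\phi\lambda(A)<1$. By (1), the left side of (a) is then at least $e^{-2}Q(h)$. This gives (a) on $\mathcal G$. Together with (5), it gives
$$\langle f,(I-\phi A)f\rangle\ge s'\|f\|_4^2\quad\text{for all }f,\qquad s'=s/150.\tag{6}$$

*Step 2: each link has little influence.* Fix $A\in\mathcal G$. Let $H=\operatorname{diag}(h)$ with $h\ge0$ and $\|h\|_2\le s'/2$. By (6), $H\preceq\frac12(I-\phi A)$. So for $\tau\in[0,1]$ the following series converges:
$$y(\tau):=(I-\phi A-\tau H)^{-1}b=\sum_\ell\big((I-\tau H)^{-1}\phi A\big)^\ell(I-\tau H)^{-1}b .$$
Each entry is a nonnegative combination of products of the log-convex functions $(1-\tau h_i)^{-1}$. It is therefore log-convex, an observation going back to Kingman (1961). We have $y_x(0)=c_x\ge1$ and
$$y_x(1)\le\langle b,y(1)\rangle\le2\langle b,c\rangle\le n^5.$$
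Hence
$$\sum_iG_{xi}h_ic_i/c_x=(\log y_x)'(0)\le5\log n.$$
Maximizing over $h$ proves (b) on $\mathcal G$.

For pairs with $B_{ij}>0$, put $\alpha^x_{ij}=\phi(G_{xi}c_j+G_{xj}c_i)/c_x$. Such pairs have $c_j\le e^2Kc_i$. Also $\phi\sum_jA_{ij}c_j\le c_i$. So (b) gives
$$\alpha^x_{ij}\le\frac{C\phi\log n}s\le\epsilon,\qquad\sum_{i<j}A_{ij}(\alpha^x_{ij})^2\le\frac{C\phi}{c_x^2}\sum_iG_{xi}^2c_i^2\le\frac{C\log^2n}{\sigma^2}.\tag{7}$$

Let $A'$ be any other network, and let $Z$ consist of the links in $A$ but not in $A'$. Then
$$c(A)-c(A-Z)=\phi\big(I-\phi(A-Z)\big)^{-1}Zc\le\phi GZc.$$
Since $c(A')\ge c(A-Z)$,
$$c_x(A')\ge c_x(A)\Big(1-\sum_{i<j}Z_{ij}\alpha^x_{ij}\Big).\tag{8}$$

If instead $Z$ is one absent link with $B_{ij}>0$, then $\phi GZc\le\epsilon c$ by (7). So $c(A+Z)=\sum_\ell(\phi GZ)^\ell c\le c/(1-\epsilon)$. Thus, starting from $\mathcal G$, changing one possible link changes each $z_x$ by at most $2\epsilon$.

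*Step 3: concentration on $\mathcal G$.* By (7), (8) and (T3), if $C_0$ is large enough then for all $x$ and all $a>0$,
$$P\big(c_x\le(1-\epsilon)a\big)\,P\big(\mathcal G\cap\{c_x\ge a\}\big)\le n^{-12}.$$
Let $\mu_x$ be a median of $z_x$ conditional on $\mathcal G$, and let $\mathcal H=\{\|z-\mu\|_\infty\le2\epsilon\}$. Use the inequality with $a=w_xe^{\mu_x}$ and with $a=w_xe^{\mu_x+2\epsilon}$, and sum over $x$. This gives $P(\mathcal G\setminus\mathcal H)\le5n^{-11}$. Also $P(\|z\|_\infty>1/4)\le4q\le1/5$, so $|\mu_x|\le1/4$.

*Step 4: removing the conditioning.* Let $A'$ be $A$ with one link resampled. If $A\in\mathcal H\cap\mathcal R$, then $A\in\mathcal G$, and Step 2 gives $\|z(A')\|_\infty\le1$. So if $A\in\mathcal H$ and $A'\notin\mathcal H$, then $A\notin\mathcal R$, or $A'\notin\mathcal R$, or $A'\in\mathcal G\setminus\mathcal H$. This has probability at most $7n^{-11}$.

By the Efron-Stein inequality, $P(\mathcal H)(1-P(\mathcal H))\le4n^{-9}$. Since $P(\mathcal H)\ge1/2$, we get $P(\mathcal H\cap\mathcal R)\ge1-n^{-8}$. It follows that $\|m-\mu\|_\infty\le2\epsilon+2n^{-8}\le3\epsilon$. So (a), (b) and (c) all hold on $\mathcal H\cap\mathcal R$. ∎

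*Proof of Theorem 2(i).* Let $\Psi(t,u)$ be $-m(t,u)$ with each coordinate truncated to $[-\frac1{10},\frac1{10}]$. Take the connected set of fixed points given by (T4).

Consider a fixed point with $q\le1/20$. Then $|m_i|\le1/20$, so $u=-m$. Put $y_i=w_ie^{-u_i}$. On the event of Lemma 3, $c_i=(1+O(\epsilon))y_i$ for all $i$.

Fix $i$. The variable $\phi(Ay)_i$ has mean $e^{u_i}(w_i-b_i)$. By smoothness its variance is at most $C\phi w_i^2=o(\epsilon^2w_i^2)$. So in some realization in the event of Lemma 3, it is within $\epsilon w_i$ of its mean. For that realization, the equation $c_i=b_i+\phi(Ac)_i$ gives
$$w_i(e^{-u_i}-1)=(w_i-b_i)(e^{u_i}-1)+O(\epsilon w_i).$$
The two main terms have weakly opposite signs, so $u_i=O(\epsilon)$. Consequently $\|z\|_\infty\le C\epsilon$ on the event of Lemma 3, and $q\le C\epsilon<1/40$.

Thus $q$ takes no value in $[1/40,1/20]$ at a fixed point. At $t=0$ the network is empty and $c=w$, so $q=0$. By connectedness, there is a fixed point with $t=1$ and $q<1/40$. The bounds just obtained on $u$ and $z$ prove the result. Conclusions (a) and (b) of Lemma 3 hold on the same event. ∎

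### A.3 Proof of Theorem 2(ii)

*Constructing the benchmark.* Let $a_i=\phi(\bar Aw)_i$. The variable $\phi(Aw)_i$ has variance at most $K\phi w_ia_i$. With probability at least $3/4$, it is therefore within $\sqrt{K\phi}\,(w_i+a_i)$ of $a_i$. Combining this with $c=\mathbf 1+\phi Ac$ and the assumed convergence gives $w_i=(1+o(1))(1+a_i)$, uniformly in $i$.

Define $u_i$ by $e^{u_i}+e^{2u_i}a_i=w_i$. Then $\|u\|_\infty\to0$. The positive vector $y_i=w_ie^{-u_i}$ solves $y=\mathbf 1+\phi\bar A^uy$. So $\phi\lambda(\bar A^u)<1$ and $c(\bar A^u,\phi)=y$.

*The margin diverges.* Now let $B$ be any benchmark such that $B$ and $y=c(B,\phi)$ are within constant factors of $\bar A$ and $w$. Smoothness and $\phi By\le y$ give $\phi\sum_jB_{ij}\le C$. Suppose that $\sigma$ is bounded along a subsequence. Constants below may depend on this bound and on the constant factors. Put $s=\sqrt\phi\,\sigma\le C\sqrt\phi$.

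Choose a minimizer $f\ge0$ in Definition 2 with $\|f\|_4=1$. Its first-order condition is $(I-\phi B)f=sf^3$. Hence
$$\phi\langle f^3,Bf\rangle=1-s\sum_if_i^6\ge1/2.\tag{9}$$
Define new probabilities $\bar A'_{ij}=\bar A_{ij}\big(1+\sqrt\phi(f_i^2+f_j^2)\big)$, which are below one. Summing over pairs with $\bar A_{ij}>0$,
$$\sum_{i<j}\frac{(\bar A'_{ij}-\bar A_{ij})^2}{\bar A_{ij}(1-\bar A_{ij})}\le C\phi\sum_{i,j}\bar A_{ij}f_i^4\le C.$$
So the likelihood ratio of the new law to the old has second moment at most $e^C$. By the Cauchy-Schwarz inequality, events of vanishing probability under the old law also have vanishing probability under the new one.

Couple the two networks link by link so that $Z=A'-A\ge0$. Let $c$ and $c'$ be their Katz-Bonacich centralities. Both converge to $w$ in the sense of the theorem. So for some deterministic $\delta\to0$, with probability tending to one,
$$\phi GZc'=c'-c\le\delta c',\qquad G=(I-\phi A)^{-1}.$$
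The nonnegative matrix $\phi GZ$ then has spectral radius at most $\delta$. It is similar to $\phi G^{1/2}ZG^{1/2}$, so $\phi Z\preceq\delta(I-\phi A)$.

Evaluate this inequality at $ch$, where $h=f/y$. Using (1) and the comparability of $c$ and $y$,
$$\phi\langle f,Zf\rangle\le C\delta\Big(\sum_iy_ih_i^2+\phi\sum_{i<j}A_{ij}y_iy_j(h_i-h_j)^2\Big).\tag{10}$$
By (1), the bracket has mean at most $C\langle f,(I-\phi B)f\rangle=Cs$. So the right side of (10) is $o(\sqrt\phi)$ in probability.

The left side is a sum of independent terms in $[0,2\phi]$. Its mean is $2\phi^{3/2}\langle f^3,\bar Af\rangle$, which is at least $\sqrt\phi/C$ by (9). Its variance is at most $2\phi$ times its mean. By Chebyshev's inequality, it exceeds $\sqrt\phi/(2C)$ with probability tending to one. This contradicts (10). ∎

### A.4 Proof of Theorem 3

The following lemma is the usual truncation argument for Sobolev inequalities (Bakry, Coulhon, Ledoux and Saloff-Coste, 1995).

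**Lemma 4.** *Let $(B,\phi)$ be a benchmark with row sums at most $1/\phi$, and let $a=\min_{U\ne\emptyset}(1-\phi\lambda(B_U))\sqrt{|U|}$. Then $a/64\le\sqrt\phi\,\sigma(B,\phi)\le a$.*

*Proof.* For the upper bound, take $f=v(B_U)$, which has $\|f\|_4^2\ge|U|^{-1/2}$.

For the lower bound, let $F(f)=\langle f,(I-\phi B)f\rangle$. We may assume $f\ge0$ and $f\ne0$. For $\ell\in\mathbb Z$, put
$$f^{(\ell)}=\min\{(f-2^\ell)_+,2^\ell\},\qquad n_\ell=\#\{i:f_i>2^\ell\},\qquad S=\sum_\ell16^\ell n_\ell.$$
By (1) with $y=\mathbf 1$, $F$ is a nonnegative combination of terms $f_i^2$ and $(f_i-f_j)^2$. The $f^{(\ell)}$ are nonnegative nondecreasing functions of $f$ with sum $f$, so $F(f)\ge\sum_\ell F(f^{(\ell)})$. When $n_\ell>0$,
$$F(f^{(\ell)})\ge a\,n_\ell^{-1/2}4^\ell n_{\ell+1}\ge aS^{-1/2}16^\ell n_{\ell+1}.$$
Summing gives $F(f)\ge a\sqrt S/16$. Finally, $\|f\|_4^4\le16S$. ∎

When $B$ has row sums $D$ and $\phi=(1-\eta)/D$, we have
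$$c(B,\phi)=\eta^{-1}\mathbf 1,\qquad1-\phi\lambda(B_U)\ge\max\{\eta,\gamma(U)\}.\tag{11}$$
Write $J(f)=\langle f,(I-B/D)f\rangle=D^{-1}\sum_{i<j}B_{ij}(f_i-f_j)^2$.

*Proof of Theorem 3(i).* We attain equal Katz-Bonacich centralities at a discount factor so large that they determine the eigenvector.

Let $\kappa=\log^{11/4}n$, $\eta=\kappa/\sqrt{nD}$ and $\phi=(1-\eta)/D$. Since $D\le n/2$, we have $\phi\ge1/n$. In (11), use $\gamma(U)$ for $|U|\le n/2$ and $\eta$ for larger sets. Lemma 4 then gives $\sigma\ge\kappa/100$.

Take the fixed effects from Theorem 2(i) and work on the event in its proof. There $c=c(A,\phi)$ satisfies $\eta c_i=1+O(\log^{-5/4}n)$ for all $i$. Let $v=v(A)$ and $\nu=1-\phi\lambda(A)$. The Rayleigh principle gives $0<\nu\le\langle c,\mathbf 1\rangle/\langle c,c\rangle\le2\eta$.

Put $h=v/c$, and let $a$ be a median of its entries. Each of $(h-a)_+$ and $(a-h)_+$ is supported on at most $n/2$ agents. So
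$$J(h)\ge J((h-a)_+)+J((a-h)_+)\ge\frac{\iota(B)}{\sqrt{nD}}\|h-a\mathbf 1\|_2^2.$$
Lemma 3(a) gives $\nu\ge J(h)/(40\eta^2)$. Therefore
$$\|v-ac\|_2^2\le C\kappa/\iota(B)\le C\log^{-9/4}n.$$
Since $c$ is nearly constant and $v$ is a nonnegative unit vector, $\|v-n^{-1/2}\mathbf 1\|_2\le C\log^{-9/8}n$.

To pass to individual entries, write
$$v=\nu Gv=\nu n^{-1/2}c+\nu G(v-n^{-1/2}\mathbf 1).$$
By Lemma 3(b), each row of $G$ has Euclidean norm at most $C\sqrt D\log n/\kappa$. So each entry of the last term is $O(n^{-1/2}\log^{-1/8}n)$. The first term is a multiple of $c$, and $\|v\|_2=1$. Hence $v_i=(1+o(1))n^{-1/2}$ uniformly in $i$. ∎

*Proof of Theorem 3(ii).* Admissible probabilities have large enough eigenvalues. Let $U$ attain $\iota(B)$, and let $f$ be $v(B_U)$ extended by zero. Then $J(f)=\gamma(U)$.

Put $a=1/(2\sqrt{|U|})$, $g_1=(f-a)_+$ and $g_2=(a-f)_+$. These vectors have disjoint supports $U_1\subset U$ and $U_2$. Both have Euclidean norm at least $1/2$, because $f\le g_1+a$ on $U$ and $g_2=a$ outside $U$. Let
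$$X_\ell=\lambda(A_{U_\ell}),\qquad Y=\sum_{i<j}A_{ij}(f_i-f_j)^2 ,$$
so that $EY\le KD\gamma(U)$.

Fix $R$, and suppose $v=v(A)$ has $\max_iv_i\le R\min_iv_i$. Apply (1) with $y=v$, $\phi=1/\lambda(A)$ and $h=g_\ell$. Using $vg_\ell$ as a test vector gives
$$0\le\lambda(A)-X_\ell\le4R^2Y,\qquad\ell=1,2.$$

By hypothesis, we can choose $\epsilon>0$ with $\gamma(U)/\epsilon\to0$ and $\epsilon\sqrt{D|U|\log n}\to0$. By Markov's inequality, $4R^2Y\le\epsilon\bar\lambda/4$ with probability tending to one. Put $\theta=X_2-\epsilon\bar\lambda/4$. Using (2), outside an event of vanishing probability a ratio of at most $R$ implies
$$\bar\lambda/2\le\theta\le X_1\le(1+\epsilon)\theta.$$
The variables $X_1$ and $X_2$ are independent. By Lemma 2 with $M=KD|U|$, applied conditionally on $X_2$, this has vanishing probability. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* A ball of radius $r\ge1$ holds at most $Ckr^d$ agents, so $M(r)\le Ck\Delta r^d$. Apply Theorem 1 with $r=(k\Delta\log^{10}n)^{1/(4-d)}$. ∎

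*Proof of Corollary 2.* For (i), use the lattice distance between villages and $r=L/\log^{1/8}n$. Then $M(r)\le KnD$, so Theorem 1 applies. A ball of radius $r$ holds $o(n)$ agents.

For the other parts we bound openness from below. The characters of $(\mathbb Z/L\mathbb Z)^d\times\mathbb Z/k\mathbb Z$ diagonalize $I-B/D$. A character that is constant on villages, with frequency $\omega\in(-L/2,L/2]^d$, has eigenvalue
$$\frac{2pk}D\sum_{\ell=1}^d\Big(1-\cos\frac{2\pi\omega_\ell}L\Big)\ge\frac{|\omega|^2}{CL^2}.$$
The remaining characters have eigenvalue at least one. So for $j\ge1$, the $(j+1)$st smallest eigenvalue is at least $C^{-1}\min\{1,j^{2/d}/L^2\}$.

A unit vector supported on $U$ has squared projection at most $|U|/n$ on each normalized character. For $|U|\le n/2$, take $j=\lfloor3n/(4|U|)\rfloor\ge1$. At least a quarter of the vector's squared norm lies beyond the first $j$ characters. Hence
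$$\gamma(U)\ge C^{-1}\min\{1,(k/|U|)^{2/d}\}.\tag{12}$$
It follows that $\iota(B)\ge C^{-1}\min\{\sqrt D,\sqrt{nD}/L^2\}$ for $d\le4$, and $\iota(B)\ge C^{-1}\sqrt D$ for $d>4$. Theorem 3(i) now gives (ii).

For (iii), take $\eta=\log^4n/(kD)$ and $\phi=(1-\eta)/D$. By (11), (12) and Lemma 4,
$$\sigma(B,\phi)\ge C^{-1}\min\big\{\sqrt D,\sqrt{kD\eta},\eta\sqrt{nD}\big\}\ge C^{-1}\log^2n,$$
where we used $nD=kDL^2\ge(kD)^2$. Apply Theorem 2(i). ∎
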